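# Bounding Max-Marginals by Compensation: An Exponential Loss and Its Exact Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Darwiche approximate MAP by relaxing $k$ equivalence constraints and then compensating for them. Their REC-I compensations also bound the values of partial assignments. We determine how much these bounds can lose.

For constraints on binary variables, we give a pairwise model whose uncompensated relaxation finds the gap between a max-marginal and the MAP value exactly, while every REC-I compensation certifies at most a fraction $1/(k2^k+1)$ of it. This constant is exact. In any finite-valued model with such constraints, and for any optimal solution of the dual decomposition, some REC-I compensation retains this fraction of every gap that the solution certifies. For constraints on $d$ states, the exact constant obeys a $k$-step Fibonacci recurrence, and the loss is exponential in $d$ already for $k=2$. The analysis also covers the fixed points of max-marginal averaging. For single-variable max-marginals of attractive binary models, the worst-case loss of REC-I falls to exactly $k^2+k+1$.

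## 1 Introduction

A compensation is a tractable model that stands in for an intractable one. Choi and Darwiche [1] showed that a REC-I compensation for $k$ relaxed constraints yields two kinds of upper bound:

$$\text{map}^*\le\tfrac1{1+k}\,\text{c-map}^*,\qquad \text{map}(\mathbf z)\le\tfrac1{1+k}\,\text{c-map}(\mathbf z).$$

The first bounds the MAP value. For a single constraint, it is never worse than the relaxation's own bound [1, Proposition 3 of the supplement]. The second [1, Theorem 4] bounds the value of a partial assignment $\mathbf z$. It certifies that $\mathbf z$ lies some distance below the optimum, which is what one needs to prune $\mathbf z$ or to attach a confidence to a MAP assignment.

We ask how much of that distance survives. The form of the bound suggests that a factor of about $1+k$ is lost. The true factor is exponential, and we compute it exactly. The loss occurs even when the relaxation needed no correction, and it affects every solution of the REC-I equations, so no change of algorithm or initialization avoids it.

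The exponential loss comes from requiring the two copies of a variable to have equal max-marginals. It persists when the scaling by $1+k$ is removed. It becomes linear when equality of max-marginals is given up.

Section 2 fixes notation, Section 3 states the main results, and Section 4 gives the settings where the loss is polynomial. Proofs are in Appendix A.

## 2 Relaxation and Compensation

A model $\mathcal M$ consists of discrete variables, finite real-valued factors, and $k\ge1$ equivalence constraints $X_e\equiv X'_e$. The two variables of a constraint have the same states, at most $d$ of them, where $d\ge2$. A variable may occur in several constraints. A complete assignment is *valid* if it satisfies them all.

Relaxing the constraints gives each complete assignment the value $\text{r-map}(\mathbf x)$, the sum of its factors. We have $\text{map}(\mathbf x)=\text{r-map}(\mathbf x)$ for valid $\mathbf x$, and $\text{map}(\mathbf x)=-\infty$ otherwise. A compensation adds a parameter for each side and state of each constraint:

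$$\text{c-map}(\mathbf x)=\text{r-map}(\mathbf x)+\sum_e\big[\theta(X_e=x_e)+\theta(X'_e=x'_e)\big].$$

For any such value function $f$, we write $f(\mathbf z)$ for its maximum over the extensions of $\mathbf z$, and $f^*$ for its overall maximum.

Fix $0\le\rho<1/k$. We call a compensation a *$\rho$-compensation* if, for all constraints $e$ and states $a$,

$$\text{c-map}(X_e=a)=\text{c-map}(X'_e=a),\qquad \theta(X_e=a)+\theta(X'_e=a)=\rho\cdot\text{c-map}(X_e=a).\tag{1}$$

Its bound is $\text{ub}(\mathbf z)=(1-k\rho)\,\text{c-map}(\mathbf z)$. Two cases matter most:

- For $\rho=\frac1{1+k}$, Equation 1 is the REC-I condition, and $\text{ub}$ is the bound of [1].
- For $\rho=0$, it is the fixed-point condition of max-marginal averaging [3], called mpe-dd in [2].

Our benchmark is dual decomposition on the same relaxation. Given multipliers $\lambda$, let

$$\text{d-map}_\lambda(\mathbf x)=\text{r-map}(\mathbf x)+\sum_e\big[\lambda_e(x_e)-\lambda_e(x'_e)\big],\qquad L=\min_\lambda\text{d-map}^*_\lambda .$$

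Multipliers that attain $L$ are *optimal*. The multipliers cancel on valid assignments, so $\text{d-map}_\lambda(\mathbf z)\ge\text{map}(\mathbf z)$. We measure a bound $f$ by the *gap* $L-f(\mathbf z)$ that it certifies. When $L=\text{map}^*$, this is a lower bound on the true gap $\text{map}^*-\text{map}(\mathbf z)$.

Every $\rho$-compensation has multipliers of its own, $\lambda_e(a)=\frac12[\theta(X_e=a)-\theta(X'_e=a)]$. For these, Equation 1 gives

$$\text{d-map}_\lambda(\mathbf x)=\text{c-map}(\mathbf x)-\frac\rho2\sum_e\big[\text{c-map}(X_e=x_e)+\text{c-map}(X'_e=x'_e)\big].$$

Each max-marginal in this sum lies between $\text{c-map}(\mathbf x)$ and $\text{c-map}^*$. Hence

$$\text{ub}^*-\big[\text{c-map}^*-\text{c-map}(\mathbf x)\big]\;\le\;\text{d-map}_\lambda(\mathbf x)\;\le\;\text{ub}(\mathbf x).\tag{2}$$

In particular, $\text{map}(\mathbf z)\le\text{ub}(\mathbf z)$ for all $\mathbf z$, and $\text{map}^*\le L\le\text{ub}^*$.

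## 3 The Loss of a Compensation

Let $D=k(d-1)$. Define the nondecreasing sequence

$$F_n=0\quad(n\le0),\qquad F_n=1+F_{n-1}+\dots+F_{n-k}\quad(n\ge1),$$

and the constants

$$H=\rho+(1-\rho)F_{D+1},\qquad \alpha=\frac{H}{1-k\rho}.\tag{3}$$

Thus $\alpha=kF_{D+1}+1$ for REC-I, and $\alpha=F_{D+1}$ for max-marginal averaging. For $d=2$, these are $k2^k+1$ and $2^k$. For every $k\ge2$, the number $F_{D+1}$ lies between $\big(\frac{1+\sqrt5}2\big)^D$ and $2^D$.

### 3.1 Lower Bounds

In both theorems below, $\mathbf z$ sets one variable that occurs in no relaxed constraint.

**Theorem 1** *For every $k\ge1$ and $d\ge2$, there are a pairwise model with factor values in $\{0,-1\}$ and a single-variable assignment $\mathbf z$ such that:*

1. *the relaxation is a tree, $\text{r-map}^*=\text{map}^*=0$, and $\text{r-map}(\mathbf z)=\text{map}(\mathbf z)=-1$;*
2. *for every $0\le\rho<1/k$, every $\rho$-compensation has $\text{c-map}^*-\text{c-map}(\mathbf z)\le1/H$, and hence $\text{ub}(\mathbf z)\ge-1/\alpha$.*

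The relaxation is exact both at the optimum and at $\mathbf z$, and compensation erases almost all of the gap. Using the compensation's own multipliers in place of $\text{ub}$ helps little. By Equation 2 they certify a gap of at most $1/H$, which is $(1+k)/(k2^k+1)$ for REC-I with $d=2$.

The model of Theorem 1 has a central variable with $D+2$ states. Exponential loss does not depend on this.

**Theorem 2** *For every even $k\ge2$, there are a model over binary variables and a single-variable assignment $\mathbf z$ with the following properties. The factors have at most three variables and values in $\{0,-1\}$. Each variable occurs in one factor and at most two constraints, so the relaxation is fully disconnected. Moreover, $\text{r-map}^*=\text{map}^*=0$ and $\text{r-map}(\mathbf z)=\text{map}(\mathbf z)=-1$, while every $\rho$-compensation has $\text{ub}(\mathbf z)\ge-2^{-k/2}$.*

### 3.2 A Matching Guarantee

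No model forces a larger loss than the one in Theorem 1.

**Theorem 3** *Let $\mathcal M$ be any finite-valued model with $k$ relaxed constraints on at most $d$ states. Let $\lambda$ be optimal multipliers, and let $0\le\rho<1/k$. Then there is a $\rho$-compensation with $\text{ub}^*=L$ such that, for all partial assignments $\mathbf z$,*

$$L-\text{ub}(\mathbf z)\;\ge\;\frac1\alpha\,\big[L-\text{d-map}_\lambda(\mathbf z)\big].$$

In Theorem 1, the multipliers $\lambda=0$ are optimal. So $\alpha$ is the smallest constant for which Theorem 3 holds, for every $k$, $d$ and $\rho$. Theorem 3 also shows that a REC-I compensation always exists and that the best one attains $L$.

The guarantee cannot extend to every compensation. Take $k=d=2$ and write assignments as $(x_1x_1',x_2x_2')$. Let $\text{r-map}$ be $0$ at $(00,00)$, $-1$ at $(10,11)$ and $(11,10)$, and $-2$ elsewhere. The parameters $\theta(X_e=a)=a$ and $\theta(X'_e=a)=-a$ make all single-variable max-marginals $0$, so they satisfy Equation 1. They certify no gap for $X_1=1$, although the relaxation certifies a gap of $1$.

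## 4 Polynomial Losses

Without Equation 1, a single choice of multipliers competes with all the others at once.

**Proposition 1** *Every finite-valued model has optimal multipliers $\lambda^\circ$ such that, for all optimal $\lambda$ and all $\mathbf z$,*

$$L-\text{d-map}_{\lambda^\circ}(\mathbf z)\;\ge\;\frac1{1+D}\,\big[L-\text{d-map}_\lambda(\mathbf z)\big].$$

Applying Theorem 3 to $\lambda^\circ$ gives one compensation within a factor $(1+D)\alpha$ of all optimal multipliers.

We can instead keep Equation 1 and restrict the model. A model over binary variables is *attractive* if $\text{r-map}$ is supermodular.

**Theorem 4** *Let all variables of $\mathcal M$ be binary, and let $\mathbf z$ set a single variable. Every $\rho$-compensation satisfies the following.*

1. *If $\mathcal M$ is attractive, then $\text{ub}^*=\text{map}^*$ and*
$$\text{map}^*-\text{ub}(\mathbf z)\ge\frac{1-k\rho}{1+k(1-\rho)}\,\big[\text{map}^*-\text{map}(\mathbf z)\big].$$
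2. *If the relaxation is a pairwise model on a forest, then $\text{ub}^*=L$ and, for all optimal $\lambda$,*
$$L-\text{ub}(\mathbf z)\ge\frac{1-k\rho}{1+2k(1-\rho)}\,\big[L-\text{d-map}_\lambda(\mathbf z)\big].$$

For REC-I, the two losses are at most $k^2+k+1$ and $2k^2+k+1$. The second shows that Theorem 2 needs its three-variable factors. We do not claim that the constants in Theorem 2 or Theorem 4(2) are the best possible. The constant in Theorem 4(1) is, as is the one in Proposition 1 for $d=2$.

**Proposition 2** *For every $k$, there is an attractive pairwise model with $\text{map}^*=0$ whose relaxation has $k+1$ independent sub-models. It has variables $Z_0,\dots,Z_k$ with $\text{map}(Z_i=1)=-1$, such that:*

1. *for each $i$, some optimal $\lambda$ has $\text{d-map}_\lambda(Z_i=1)=-1$;*
2. *if $f$ is a sum of arbitrary real functions of the sub-models and $f\ge\text{map}$ on valid assignments, then $f(Z_i=1)\ge-\frac1{1+k}$ for some $i$;*
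3. *every $\rho$-compensation attains equality in Theorem 4(1) at every $Z_i=1$.*

## 5 Related Work

The bound we analyze is that of Choi and Darwiche [1], who later placed dual decomposition in the same framework [2]. Matching max-marginals underlies max-marginal averaging [3], max-sum diffusion [4], tree-reweighted message passing [5], and the search heuristics of [6]. Voráček and Werner [7] proved that diffusion and averaging converge to fixed points.

Such fixed points can miss the optimal value $L$ [4, 5]. Theorems 1 and 2 describe a different failure, since they hold at all fixed points, including those that attain $L$. Kolmogorov and Wainwright [8] showed that tree-reweighted fixed points attain the dual optimum in binary pairwise models, and the MAP value in attractive ones. The statements about $\text{ub}^*$ in Theorem 4 are analogues of their results, to which Theorem 4 adds bounds on the gaps.

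In constraint programming, certified gaps appear as reduced costs, and their strength is known to depend on the dual solution. Claus et al. [9] characterize when they are exact for ideal formulations, and survey methods for choosing a dual solution. We know of no earlier worst-case ratio for the gaps certified by compensations or by max-marginal averaging.

Several of our tools are borrowed:

- Průša and Werner [10] showed that local consistency constraints can encode arithmetic, and hence exponentially large ratios. Our lower bounds use such recurrences.
- Lemma 1 reads a descent direction off a failed propagation, as do the augmenting DAG algorithm (see [4]) and virtual arc consistency [11]. What we need in addition is the exact size of that direction.
- The successive linear programs in the proof of Theorem 3 resemble those for the nucleolus [12].
- Proposition 1 is an application of the Minkowski–Radon theorem [13].
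- The doubling in the proof of Theorem 4(2) is the one familiar from roof duality [14].

## References

[1] A. Choi and A. Darwiche. Relax then compensate: On max-product belief propagation and more. *NIPS*, 2009, with supplement.

[2] A. Choi and A. Darwiche. Dual decomposition from the perspective of relax, compensate and then recover. arXiv:1504.01173.

[3] J. K. Johnson, D. M. Malioutov, and A. S. Willsky. Lagrangian relaxation for MAP estimation in graphical models. *Allerton*, 2007.

[4] T. Werner. A linear programming approach to max-sum problem: A review. *IEEE TPAMI*, 2007.

[5] V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. *IEEE TPAMI*, 2006.

[6] A. Ihler, N. Flerova, R. Dechter, and L. Otten. Join-graph based cost-shifting schemes. *UAI*, 2012.

[7] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. *ICML*, 2024.

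[8] V. Kolmogorov and M. Wainwright. On the optimality of tree-reweighted max-product message-passing. *UAI*, 2005.

[9] G. Claus, H. Cambazard, H. Apeloig, and P. Hoppenot. Arc-consistency with linear programming reduced costs (applied to stable set in chordal graphs). arXiv:2207.10325.

[10] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE TPAMI*, 2015.

[11] M. Cooper, S. de Givry, M. Sánchez, T. Schiex, M. Zytnicki, and T. Werner. Soft arc consistency revisited. *Artificial Intelligence*, 2010.

[12] M. Maschler, B. Peleg, and L. S. Shapley. Geometric properties of the kernel, nucleolus, and related solution concepts. *Mathematics of Operations Research*, 1979.

[13] B. Grünbaum. Measures of symmetry for convex sets. *Proceedings of Symposia in Pure Mathematics* 7, 1963.

[14] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 2002.

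## A Proofs

We work with costs. For a compensation, let $C(\mathbf x)=\text{c-map}^*-\text{c-map}(\mathbf x)\ge0$, and let $C(\mathbf z)$ be the *minimum* of $C$ over the extensions of $\mathbf z$. Then

$$\text{ub}(\mathbf z)=\text{ub}^*-(1-k\rho)\,C(\mathbf z)\;\ge\;\text{map}^*-(1-k\rho)\,C(\mathbf z).\tag{4}$$

**Proof of Theorem 1** *The model.* Take $2k$ distinct variables $X_e,X'_e$ with states $0,\dots,d-1$. Write each $n\in\{1,\dots,D\}$ as $n=(a_n-1)k+e_n$, with $1\le e_n\le k$ and $1\le a_n\le d-1$.

We define $D+1$ assignments to these variables, called *rows*. Row $0$ is all zero. Row $n\ge1$ sets

$$X_{e_n}=a_n,\qquad X'_{e_j}=a_j\quad\text{for }\max\{1,n-k\}\le j<n,$$

and sets everything else to $0$. This is well defined, because $k$ consecutive indices belong to different constraints. Row $n\ge1$ is invalid, since it has $X'_{e_n}=a_n-1$.

Add a variable $W$ with states $0,\dots,D,\star$, and a unary factor that is $-1$ at $W=\star$. Join $W$ to each of the other $2k$ variables by a factor that is $-1$ when $W=n\ne\star$ and the variable disagrees with row $n$. All other entries are $0$.

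The relaxation is a star. Its assignments of value $0$ are the rows, each with its own state of $W$. Let $\mathbf z$ be $W=\star$. Every extension of $\mathbf z$ has relaxed value $-1$, so part 1 holds.

*The compensations.* Fix a $\rho$-compensation. Let $\zeta=C(\mathbf z)$ and

$$\mu_n=C(X_{e_n}=a_n)=C(X'_{e_n}=a_n).$$

We may assume $\zeta>0$. If $\text{r-map}(\mathbf x)\le-1$, then changing $W$ to $\star$ does not lower $\text{c-map}(\mathbf x)$, so $C(\mathbf x)\ge\zeta$. Thus only rows can cost less than $\zeta$.

We claim that $\mu_n\ge\zeta$ for all $n$. Otherwise, take the largest $n$ with $\mu_n<\zeta$. A cheapest assignment with $X'_{e_n}=a_n$ is then a row $m$, and necessarily $m>n$. That row has $X_{e_m}=a_m$, so $\mu_m\le\mu_n<\zeta$. This contradicts the choice of $n$.

It follows that row $0$ is the only assignment of cost $0$. Define

$$u_n=\theta(X_{e_n}=a_n)-\theta(X_{e_n}=0),\qquad w_n=\theta(X'_{e_n}=a_n)-\theta(X'_{e_n}=0),$$

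with $w_j=0$ for $j\le0$. Equation 1 gives $u_n+w_n=-\rho\mu_n$. Row $n$ costs $-u_n-\sum_{j=n-k}^{n-1}w_j$, and this is at least $\mu_n$. Therefore

$$w_n\;\ge\;(1-\rho)\mu_n+\sum_{j=n-k}^{n-1}w_j,$$

and induction gives $w_n\ge(1-\rho)\zeta F_n$.

Finally, consider the assignment with $W=\star$, all $X_e=0$, and all $X'_e=d-1$. It extends $\mathbf z$, so

$$\zeta\;\le\;1-\sum_{j=D-k+1}^{D}w_j\;\le\;1-(1-\rho)\zeta\,(F_{D+1}-1)\;=\;1-(H-1)\zeta .$$

Hence $\zeta\le1/H$, and Equation 4 gives $\text{ub}(\mathbf z)\ge-1/\alpha$. $\square$

**Proof of Theorem 2** Let $k=2n$. The variables are $Z$, $U_1,\dots,U_{n+1}$, and $P_i,Q_i$ for $1\le i\le n$. One factor is $0$ if $Z=U_1=0$ and $-1$ otherwise. For each $i\le n$, the *gate* $i$ is a factor that is $0$ if $U_{i+1}=P_i\vee Q_i$ and $-1$ otherwise. The constraints are $U_i\equiv P_i$ and $U_i\equiv Q_i$ for $i\le n$. Let $\mathbf z$ be $Z=1$. Setting all other variables to $0$ verifies the claims about $\text{map}$ and $\text{r-map}$.

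Fix a $\rho$-compensation and let $\mu_i=C(U_i=1)$. For $i\le n$, this also equals $C(P_i=1)$ and $C(Q_i=1)$. When $U_1=1$, the state of $Z$ does not affect the value, so $C(\mathbf z)\le\mu_1$. By Equation 4, it suffices to show that $\zeta=\min\{\mu_1,1\}$ is at most $2^{-n}$. We may assume $\zeta>0$.

Let $w_i$ be the sum of the parameters on $U_i=1$ minus the sum of those on $U_i=0$. Define $p_i$ and $q_i$ in the same way for $P_i$ and $Q_i$. Then $w_{n+1}=0$. The first factor gives $\mu_1=1-w_1$, so $w_1\le1-\zeta$.

Let $j$ be the largest index with $\mu_1,\dots,\mu_j\ge\zeta$, and consider any $i\le\min\{j,n\}$. Since $C(U_i=0)=0$, Equation 1 gives $w_i+p_i+q_i=-2\rho\mu_i$. An optimal assignment of gate $i$ has $P_i=Q_i=0$, so its compensated value relative to $(0,0,0)$ is $\max\{0,w_{i+1}-1\}$. Comparing it with $(P_i,Q_i,U_{i+1})=(1,0,1)$ gives

$$p_i+w_{i+1}\le\max\{0,w_{i+1}-1\}-\mu_i .$$

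The same holds for $q_i$. Consequently

$$w_i\;\ge\;2\min\{w_{i+1},1\}+2(1-\rho)\zeta\qquad(i\le\min\{j,n\}).\tag{5}$$

If $w_{i+1}>1-\zeta$ for such an $i$, then Equation 5 propagates this inequality down to $w_1>1-\zeta$, which is false. So $w_{i+1}\le1-\zeta$ for all these $i$.

Suppose $j\le n$. Then $\mu_{j+1}<\zeta\le\mu_j$, so a cheapest assignment with $U_{j+1}=1$ has $P_j=Q_j=0$. Its cost is at least $1-w_{j+1}\ge\zeta$, a contradiction.

Hence $j=n+1$, and Equation 5 reads $w_i\ge2w_{i+1}+2(1-\rho)\zeta$ for all $i\le n$. Since $\rho<\frac12$, we get $1-\zeta\ge w_1\ge(2^n-1)\zeta$. $\square$

For Theorem 3 we need some terms. A *slot* is one of the $2k$ sides of the constraints. A *pair* $p=(e,a)$ is a constraint together with one of its states. An assignment *touches* $p$ at slot $X_e$ if it sets $X_e=a$, and at slot $X'_e$ if it sets $X'_e=a$.

A nonempty set $T$ of assignments is *balanced* on a set $U$ of pairs if every pair of $U$ that $T$ touches is touched at both slots, possibly by different members of $T$. For a parameter vector $\psi$, we write $\psi(\mathbf x)=\sum_e[\psi(X_e=x_e)+\psi(X'_e=x'_e)]$.

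**Lemma 1** *Let $U$ be a set of at most $D$ pairs. Let $T$ be a set of assignments, each touching a pair of $U$, such that no subset of $T$ is balanced on $U$. Then there is a parameter vector $\psi$, vanishing on pairs outside $U$, such that:*

1. *$\psi(X_e=a)+\psi(X'_e=a)=\rho$ for all $(e,a)\in U$;*
2. *$\psi(\mathbf x)\ge1$ for all $\mathbf x\in T$;*
3. *$\psi(\mathbf x)\ge-(H-1)$ for all assignments $\mathbf x$.*

**Proof** We first empty $T$ by repeated deletion. While some members remain, they are not balanced, so they touch some pair of $U$ at exactly one slot. Choose such a pair. Call that slot its *up* slot and the other its *down* slot, and delete the members that touch the pair. No pair is chosen twice. Once all members are gone, choose the remaining pairs of $U$ in any order, with arbitrary up and down slots.

Number the pairs $p_1,\dots,p_m$ in the *reverse* order of choice. An assignment deleted at $p_n$ touches $p_n$ only at its up slot, and touches no $p_j$ with $j>n$.

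Next, keep a number $y_\sigma$ for each slot $\sigma$, initially $0$. For $n=1,\dots,m$ in turn, compute

$$S_n=1+\sum_\sigma y_\sigma,\qquad b_n=S_n-y_{\text{up}(p_n)},$$

and then replace $y_{\text{down}(p_n)}$ by $b_n$. This replacement increases it. Let $S_{m+1}$ be the final value of $1+\sum_\sigma y_\sigma$. Define $\psi$ on $p_n$ to be $\rho+(1-\rho)b_n$ at the up slot and $-(1-\rho)b_n$ at the down slot. Property 1 holds by construction.

For property 2, let $\mathbf x$ be deleted at $p_n$, and take the numbers $y_\sigma$ as they stand just before step $n$. The up slot of $p_n$ contributes $\rho+(1-\rho)b_n$ to $\psi(\mathbf x)$. At any other slot $\sigma$, the pair touched by $\mathbf x$ is either outside $U$ or is some $p_j$ with $j<n$. So that slot contributes at least $-(1-\rho)y_\sigma$. These $y_\sigma$ sum to $b_n-1$, and thus $\psi(\mathbf x)\ge\rho+(1-\rho)=1$.

For property 3, observe that after step $n$ the two numbers of the constraint of $p_n$ sum to exactly $S_n$. They stay unchanged until that constraint is visited again. Hence $S_n-1$ is a sum of at most $k$ terms $S_j$ with distinct indices $j<n$. As $F$ is nondecreasing, induction gives $S_n\le F_n$. Using the final numbers $y_\sigma$, every assignment satisfies

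$$\psi(\mathbf x)\ge-(1-\rho)(S_{m+1}-1)\ge-(1-\rho)(F_{D+1}-1)=-(H-1).\qquad\square$$

**Proof of Theorem 3** Let $G(\mathbf x)=L-\text{d-map}_\lambda(\mathbf x)\ge0$. We construct a parameter vector $\phi$ such that $G(\mathbf x)+\phi(\mathbf x)$ will be the cost function of the compensation.

During the construction, each pair $p$ has a *level* $\mu_p\ge0$ and is either *frozen* or *free*. All free pairs have a common level $t$, and frozen pairs have levels at most $t$. Let $\ell(\mathbf x)$ be the largest level of a pair touched by $\mathbf x$. We maintain four conditions:

- **(a)** $\phi(X_e=a)+\phi(X'_e=a)=\rho\mu_{(e,a)}$ for every pair.
- **(b)** $G(\mathbf x)+\phi(\mathbf x)\ge\ell(\mathbf x)$ for all $\mathbf x$.
- **(c)** $\phi(\mathbf x)\ge-(H-1)\,\ell(\mathbf x)$ for all $\mathbf x$.
- **(d)** Each frozen pair $p$ is touched at each of its slots by an assignment that touches only frozen pairs and has $G(\mathbf x)+\phi(\mathbf x)=\mu_p$.

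*Start.* The multipliers $\lambda$ minimize a maximum of affine functions, so some convex combination of the active gradients is zero. That is, there is a distribution on $\{\mathbf x:G(\mathbf x)=0\}$ under which $X_e$ and $X'_e$ have the same law for every $e$. Its support is balanced on the set of all pairs.

Set $\phi=0$, give every pair level $0$, and freeze the pairs touched by this support. Conditions (a)–(d) hold. At least one pair of each constraint is frozen, so at most $D$ pairs are free.

*Raising the level.* Suppose the set $U$ of free pairs is nonempty. Keep the levels and parameters of the frozen pairs fixed. Vary the parameters of the free pairs and increase $t$ as far as (a)–(c) allow. Condition (d) is unaffected.

This is a feasible linear program, because $\ell(\mathbf x)=t$ if $\mathbf x$ touches a free pair and $\ell(\mathbf x)$ is constant otherwise. It is also bounded. Take a valid assignment $\tilde{\mathbf x}$ that touches a free pair. Conditions (a) and (b) give $t\le G(\tilde{\mathbf x})+k\rho t$, and $k\rho<1$. So the maximum is attained.

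*Freezing.* At the maximum, let $T$ be the set of assignments that touch a free pair and have $G(\mathbf x)+\phi(\mathbf x)=t$. Suppose no subset of $T$ is balanced on $U$. Take $\psi$ from Lemma 1 and replace $(t,\phi)$ by $(t+\varepsilon,\phi+\varepsilon\psi)$.

Property 1 of the lemma preserves (a). Assignments that touch only frozen pairs are unaffected. For the others, property 3 preserves (c). Condition (b) is preserved on $T$ by property 2, and off $T$ by its slack, provided $\varepsilon>0$ is small. This contradicts the maximality of $t$.

So some $T'\subseteq T$ is balanced on $U$. Freeze the free pairs touched by $T'$ at level $t$. There is at least one such pair. The members of $T'$ now touch only frozen pairs, and they witness (d) for the newly frozen ones. After at most $D$ rounds, all pairs are frozen.

*The compensation.* Put $\gamma=\rho L/(1-k\rho)$ and

$$\theta(X_e=a)=\gamma+\lambda_e(a)-\phi(X_e=a),\qquad\theta(X'_e=a)=-\lambda_e(a)-\phi(X'_e=a).$$

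Then $\text{c-map}(\mathbf x)=L+k\gamma-G(\mathbf x)-\phi(\mathbf x)$. Some pair has level $0$, so (b) and (d) show that $G+\phi$ has minimum $0$. Thus

$$\text{c-map}^*=L+k\gamma=\frac{L}{1-k\rho},\qquad C=G+\phi .$$

Conditions (b) and (d) also give $C(X_e=a)=C(X'_e=a)=\mu_{(e,a)}$. By (a),

$$\theta(X_e=a)+\theta(X'_e=a)=\gamma-\rho\mu_{(e,a)}=\rho\cdot\text{c-map}(X_e=a).$$

So Equation 1 holds, and $\text{ub}^*=L$.

Finally, (c) and (b) give $C(\mathbf x)\ge G(\mathbf x)-(H-1)C(\mathbf x)$, that is, $C(\mathbf x)\ge G(\mathbf x)/H$. Hence

$$L-\text{ub}(\mathbf x)=(1-k\rho)C(\mathbf x)\ge G(\mathbf x)/\alpha .$$

Minimizing over the extensions of $\mathbf z$ completes the proof. $\square$

**Proof of Proposition 1** Adding a constant to $\lambda_e$ does not change $\text{d-map}_\lambda$. So the functions $\text{d-map}_\lambda$ form an affine space of dimension at most $D$. Let $K$ be the set of those that are everywhere at most $L$, which are those with optimal $\lambda$.

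The set $K$ is nonempty, closed and convex. It is bounded, because each member is at most $L$ and has the same average as $\text{r-map}$ over all complete assignments.

The Minkowski–Radon theorem [13] states that if a compact convex set $K$ of dimension at most $D$ has centroid $g^\circ$, then $g'=g^\circ+(g^\circ-g)/D$ lies in $K$ for every $g\in K$. Therefore, pointwise,

$$L-g^\circ=\frac{L-g}{1+D}+\frac{D\,(L-g')}{1+D}\ge\frac{L-g}{1+D}.$$

Choose $\lambda^\circ$ with $\text{d-map}_{\lambda^\circ}=g^\circ$, and minimize over the extensions of $\mathbf z$. $\square$

**Lemma 2** *Let $C\ge0$ be a submodular function of binary variables, and let $0\le\rho\le1$. Suppose $m$ links $(Y_j,Y'_j)$ between variables satisfy $C(Y_j=1)=C(Y'_j=1)$. Then for every variable $V$ there is an assignment $\mathbf x$ with $V=1$ and $y_j=y'_j$ for all $j$, such that*

$$C(\mathbf x)-\rho\sum_jC(Y_j=y_j)\le\big(1+m(1-\rho)\big)\,C(V=1).$$

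**Proof** Let $\zeta=C(V=1)$ and $\mu_j=C(Y_j=1)$. Start with an assignment $\mathbf x$ that has $V=1$ and cost $\zeta$. Throughout, $\mathbf x$ will be a coordinatewise maximum of assignments of cost at most $\zeta$.

If exactly one end of link $j$ is $1$ in $\mathbf x$, then $\mu_j\le\zeta$. Take an assignment $\mathbf v$ of cost $\mu_j$ that sets the other end to $1$, and replace $\mathbf x$ by $\mathbf x\vee\mathbf v$. By submodularity and $C\ge0$, the cost rises by at most $\mu_j$.

Each link is repaired at most once, and both of its ends stay at $1$ afterwards. If $J$ is the set of repaired links when the process stops, the left side of the claim is at most $\zeta+(1-\rho)\sum_{j\in J}\mu_j$. $\square$

**Proof of Theorem 4** (1) The cost function $C$ is submodular. Exchanging the two states of all variables preserves this, so we may assume that $\mathbf z$ is $V=1$. For valid $\tilde{\mathbf x}$, Equation 1 gives

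$$\text{ub}^*-\text{map}(\tilde{\mathbf x})=C(\tilde{\mathbf x})-\rho\sum_eC(X_e=\tilde x_e).$$

Lemma 2, with the constraints as links, now yields

$$\text{ub}^*-\text{map}(\mathbf z)\le\big(1+k(1-\rho)\big)C(\mathbf z).$$

Choosing $\mathbf z$ with $C(\mathbf z)=0$ shows that $\text{ub}^*=\text{map}^*$. The claim then follows from Equation 4.

(2) Working outward from a root of each tree, order the two states of every variable so that all edges are attractive. Take two copies of the compensation, the first with these orders and the second with all orders reversed. The cost $C(\mathbf x)+C(\mathbf y)$ is submodular, and its single-variable minima are those of $C$.

If $X_e$ and $X'_e$ were given the same order, link them within each copy. Otherwise, link each copy of $X_e$ to the opposite copy of $X'_e$. In both cases, linked variables have the same upper state.

Impose $\mathbf z$ in the copy where its state is the upper one, and apply Lemma 2 to these $2k$ links. We obtain $\mathbf x$ and $\mathbf y$, one of which extends $\mathbf z$. The two ends of every link agree, so the parameters pair up as in Equation 1, and

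$$2\,\text{ub}^*-\text{r-map}(\mathbf x)-\text{r-map}(\mathbf y)\le\big(1+2k(1-\rho)\big)C(\mathbf z).$$

Multipliers also cancel across the links. For optimal $\lambda$, therefore,

$$\text{r-map}(\mathbf x)+\text{r-map}(\mathbf y)=\text{d-map}_\lambda(\mathbf x)+\text{d-map}_\lambda(\mathbf y)\le\text{d-map}_\lambda(\mathbf z)+L .$$

Choosing $\mathbf z$ with $C(\mathbf z)=0$ gives $\text{ub}^*\le L$, so $\text{ub}^*=L$. For general $\mathbf z$, we get $L-\text{d-map}_\lambda(\mathbf z)\le(1+2k(1-\rho))C(\mathbf z)$, and Equation 4 completes the proof. $\square$

**Proof of Proposition 2** Take binary variables $V_i,Z_i$ for $0\le i\le k$, the constraints $V_{i-1}\equiv V_i$ for $1\le i\le k$, and

$$\text{r-map}(\mathbf x)=-v_0-\sum_{i=0}^k z_i(1-v_i).$$

This model is attractive, with $\text{map}^*=0$ and $\text{map}(Z_i=1)=-1$. Its sub-models are the sets $\{V_i,Z_i\}$.

(1) Multipliers along the chain can replace the term $-v_0$ by $-v_i$. They are optimal and give $\text{d-map}_\lambda(Z_i=1)=-1$.

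(2) Let $\mathbf x^i$ set $V_i=Z_i=1$ and everything else to $0$. Since $f$ is additive over the sub-models,

$$\sum_{i=0}^kf(\mathbf x^i)=f(\mathbf 1)+k\,f(\mathbf 0)\ge\text{map}(\mathbf 1)+k\,\text{map}(\mathbf 0)=-1 .$$

So some $\mathbf x^i$ has $f(\mathbf x^i)\ge-\frac1{1+k}$.

(3) By Equation 1, the difference $\mu=\text{c-map}(V_i=0)-\text{c-map}(V_i=1)$ does not depend on $i$. Summing it over the independent sub-models gives $(k+1)\mu=1+k\rho\mu$. Hence

$$C(Z_i=1)\le C(V_i=1)=\mu=\frac1{1+k(1-\rho)},$$

and Theorem 4(1) gives the reverse inequality. $\square$
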